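\documentclass[12pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{prop}{{\sc Proposition}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newtheorem{example}{{\sc Example}}[section]
\newtheorem{remark}{{\sc Remark}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zo}{\mathbb{Z}^{\circ}}
\newcommand{\D}{\mathcal{R}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}\enspace}

\begin{document}

\title{\bf Rigidity of Single-crossing Domains\\ with Several Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A buyer has continuous and monotone ordinal preferences over a payment $t$ and quantities $q$ of $m$ goods. We ask how far single-crossing extends to multidimensional private information. Let $m\geq 2$, let the domain have $m$ parameters, and let no two distinct bundles be indifferent for an open set of types. We prove that any two preferences are joined by a single-crossing path if and only if the domain can be written as $\theta\cdot a(t,q)-c(t,q)$, with $\theta$ in an open convex set. These are also exactly the domains on which local incentive constraints imply strategy-proofness whatever finite list of comparisons the seller knows about the buyer. No smoothness, lotteries or linear structure on types are assumed. Revenue equivalence follows. With one good both conclusions fail: we construct a rich single-crossing domain without revenue equivalence. For real-analytic domains we obtain a linear representation with any finite number of parameters, provided that marginal rates of substitution vary across types at every interior bundle and are not collinear at some such bundle.
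\end{abstract}

\section{Introduction}

A seller offers $m$ divisible goods to a buyer. A bundle $(t,q)$ lists a payment $t$ and a vector $q\in[0,1]^m$ of shares or winning probabilities. The buyer's preference over bundles is continuous and monotone, and it is her private information. A mechanism assigns a bundle to each preference in a domain. It is strategy-proof if no preference gains from reporting another one.

When $m=1$, the condition that makes this problem tractable is single-crossing. Goswami (2024) shows that it can be used in a purely ordinal form. If indifference curves of distinct preferences meet at most once and the domain is rich, then strategy-proof mechanisms with finite range can be described, and optimal ones with a bounded number of bundles shown to exist, without utility functions or revenue equivalence. That paper stresses that such domains accommodate income effects and several pay-off parameters. They are nevertheless one dimensional as topological spaces, and its analysis of larger domains stops at an example made of two single-crossing ``slices''.

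When private information is multidimensional, most of the theory assumes utility that is linear in the type, $\theta\cdot a-c$, with $\theta$ in a convex set. Its basic device is to join two types by a line segment, along which single-crossing holds. This device has an obvious ordinal version: require only that any two preferences lie on a common single-crossing slice. With one good, the ordinal condition is much more general than linearity. One may hope that with several goods it likewise leads to a large class of tractable nonlinear domains.

Our main result, Theorem \ref{thm:main}, shows that it does not. Suppose that $m\geq2$, that the domain has as many parameters as there are goods, and that no two distinct bundles are indifferent for an open set of types. Then the following are equivalent:
\begin{itemize}
\item any two preferences lie on a single-crossing slice;
\item local incentive constraints imply strategy-proofness on every \emph{cell}, that is, on every set of types described by finitely many comparisons of bundles;
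\item every cell is connected;
\item after a change of coordinates on types and on bundles, utility is $\theta\cdot a-c$ and the type space is open and convex.
\end{itemize}
The first three conditions are ordinal and topological. The linear structure on types and the cardinal utility in the fourth are conclusions. Thus, under these hypotheses, the linear model is the only multidimensional single-crossing model. Income effects remain possible, since $a$ and $c$ may both depend on the payment.

One consequence is revenue equivalence: on these domains the allocation rule and the payment of one type determine all payments (Corollary \ref{cor:re}). With one good this can fail. Proposition \ref{prop:one} gives a rich single-crossing domain with a continuum of strategy-proof mechanisms that share the allocation rule, treat the low types identically, and charge the high types different amounts. So revenue equivalence is not available in the setting of Goswami (2024), and the restriction $m\geq2$ is sharp.

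Theorem \ref{thm:analytic} removes the link between the number of parameters and the number of goods for real-analytic utility. Connected cells then force a linear representation with any finite number of parameters, as long as marginal rates of substitution vary across types at every interior bundle and are not collinear at some such bundle.

Section \ref{sec:pre} contains definitions and examples. Section \ref{sec:sp} contains the results, and Section \ref{sec:con} concludes. Appendix 1 develops the topology of domains with connected cells. Appendix 2 proves the two representation theorems.

\subsection{Related Literature}

The closest result is due to Kartik and Kleiner (2026), who build on Kartik, Lee and Rappoport (2024). They fix a convex Euclidean type space and require the set of types making any given choice to be convex. They show, under regularity conditions, that if this holds for expected utility over lotteries, then preferences are one dimensional or affine in the type. Their hypothesis contains two linear structures, one on types and one on lotteries. Ours contains neither, although it does use a continuum of bundles and monotone preferences. Kartik and Kleiner also relate the sufficiency of local constraints to the connectedness of the set of types that choose an option from one menu. Our cells record choices from several menus. Conditions on one menu are also familiar in optimal transport, where they admit nonlinear examples; see Loeper (2009) and Figalli, Kim and McCann (2011).

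Our slices are paths of intermediate preferences in the sense of Grandmont (1978), and are a continuous analogue of the paths without restoration in Sato (2013). Gilboa and Schmeidler (2003) derive a linear representation from convexity and diversity axioms on a given space of beliefs. The use of line segments in type space appears in Saks and Yu (2005), Carroll (2012) and Archer and Kleinberg (2014). The easy implications in Theorem \ref{thm:main} follow Carroll's argument. McAfee and McMillan (1988) propose a different, differential, generalization of single-crossing, which concerns differentiable mechanisms. Guesnerie and Laffont (1984) obtain payments without quasilinearity from a differential equation, and Kazumura, Mishra and Serizawa (2020) study their uniqueness with finitely many alternatives. Our counterexample adapts the classical non-uniqueness of solutions of such equations.

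The contrast between one good and several goods resembles a classical fact of geometry: Desargues' theorem can fail in a plane, but follows from the incidence axioms in space. Our proofs borrow the separability theorem of Debreu (1960) and Gorman (1968), an acyclicity argument from abstract convexity (van de Vel, 1993), and the link between Condorcet cycles and dimension (Greenberg, 1979), here with the roles of voters and alternatives exchanged. The analytic case uses a standard computation for linear families of integrable forms (see Cerveau, 2002).

\section{Preliminaries}\label{sec:pre}

Let $\Z=\big([0,\infty[\,\times[0,1]^m\big)\setminus\{(0,1,\ldots,1)\}$, and let $\Zo=\,]0,\infty[\,\times\,]0,1[^m$ be its interior.\footnote{The omitted bundle gives everything for free. A strategy-proof mechanism that offers it is constant.} A bundle \emph{dominates} another if it has a smaller payment and more of every good. A preference $R$ has strict part $P$ and indifference $I$.

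\begin{defn}[CM preference]\rm
A complete and transitive relation on $\Z$ is {\bf CM} if it has closed upper and lower contour sets, is strictly decreasing in $t$, and is strictly increasing in each $q_j$.
\end{defn}

We call the curve $\tau\mapsto\big(e^{-\tau},\frac1{1+e^{-\tau}},\ldots,\frac1{1+e^{-\tau}}\big)$, $\tau\in\Re$, the \emph{diagonal}. Under a CM preference $R$, every bundle $x$ lies strictly between two interior bundles, and hence between two points of the diagonal. So $x$ is indifferent to exactly one point of the diagonal. We denote the parameter of that point by $u_R(x)$. The function $u_R$ is continuous and represents $R$. It is only a way of labelling indifference sets.

\begin{defn}[Domain]\rm
A {\bf $d$-dimensional domain} is a set $\D$ of CM preferences with the topology of a $d$-dimensional manifold without boundary, such that $\{(R,x,y)\mid xPy\}$ is open. It has {\bf thin ties} if $\{R\mid xIy\}$ has empty interior whenever $x\neq y$.
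\end{defn}

For instance, $\D$ may be indexed one-to-one by an open subset of $\Re^d$, with a jointly continuous utility. On any domain, $u_R(x)$ is jointly continuous. We also call the members of $\D$ types.

\begin{defn}[Single-crossing]\rm
A {\bf slice} is a continuous path $(R_s)_{s\in[0,1]}$ in $\D$ such that, for all $x,y\in\Z$, the set $\{s\mid xI_sy\}$ is empty, a single point, or all of $[0,1]$. The domain is {\bf single-crossing} if any two of its members are the endpoints of a slice.
\end{defn}

The third possibility is needed because, with several goods, two indifference surfaces typically meet in more than a point.

\begin{remark}\rm
On a single-crossing domain, thin ties just means that no two distinct bundles are indifferent for \emph{every} type. Indeed, if $x$ and $y$ are tied on a neighborhood of $R$, then they are tied along every slice that starts at $R$.
\end{remark}

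\begin{defn}[Cell]\rm
A {\bf cell} is a set $\{R\in\D\mid x_kRy_k,\ k=1,\ldots,n\}$, where $n\geq0$ and $x_k,y_k\in\Z$.
\end{defn}

A cell is what the seller knows after observing finitely many choices from finite menus. The domain itself is a cell. We count the empty set as connected.

\begin{defn}[Linear domain]\rm
A $d$-dimensional domain is {\bf linear} if there are continuous functions $a:\Z\to\Re^d$ and $c:\Z\to\Re$, and a homeomorphism $R\mapsto\theta(R)$ onto an open convex set $\Theta\subseteq\Re^d$, such that $\theta(R)\cdot a-c$ represents $R$ for every $R$.
\end{defn}

With thin ties, $(a,c)$ is injective, so it is a change of coordinates on bundles.

\subsection{Examples}

\begin{example}\rm ({\bf One good}) Let $m=1$. Goswami (2024) calls a set of CM preferences rich single-crossing if indifference curves of distinct members meet at most once, and any two bundles with $t'<t''$ and $q'<q''$ are indifferent for some member. With its order topology, such a set is a one dimensional domain with thin ties, and its closed intervals are slices. $\square$
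\end{example}

\begin{example}\rm ({\bf Income effects}) The preferences $\theta\cdot q-t^2$, with $\theta\in\,]0,\infty[^m$, form a linear domain with thin ties. So do the preferences $e^{-t}\,\theta\cdot q-t$, for which $a(t,q)=e^{-t}q$. Neither domain is quasilinear. $\square$
\end{example}

\begin{example}\label{ex:min}\rm ({\bf Thick ties}) Let $\ell_0,\ldots,\ell_m$ be affine CM utility functions with linearly independent gradients, all vanishing at some $z\in\Zo$. For small $\epsilon$ consider
\[
w_\theta=\min\{\ell_0,\ \ell_1+\theta_1,\ \ldots,\ \ell_m+\theta_m\},\qquad\theta\in\,]-\epsilon,\epsilon[^m .
\]
As $s$ varies, the functions $\min\{w_\theta,w_{\theta'}+s\}-\min\{0,s\}$ form a path in this family from $w_{\theta'}$ to $w_\theta$. The path respects every weak comparison on which its ends agree. Hence all cells are connected. Now take $y$ near $z$ with $\ell_0(y)=0$ and $\ell_j(y)>0$ for $j\geq1$. A type is indifferent between $y$ and $z$ exactly when all $\theta_j\geq0$. An affine function that vanishes on an open set vanishes everywhere, so the domain is not linear. $\square$
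\end{example}

\section{Strategy-proof Mechanisms and Linear Domains}\label{sec:sp}

\begin{defn}\rm
Let $\mathcal E\subseteq\D$. A mechanism $F:\mathcal E\to\Z$ is {\bf strategy-proof} if $F(R)RF(R')$ for all $R,R'\in\mathcal E$. It is {\bf locally strategy-proof} if every $R\in\mathcal E$ has a neighborhood in $\mathcal E$ all of whose members $R'$ satisfy $F(R)RF(R')$ and $F(R')R'F(R)$.
\end{defn}

The local notion is that of Carroll (2012). We first record how comparisons behave along a slice.

\begin{lemma}\label{lem:slice}\rm
Let $(R_s)$ be a slice and let $0\leq r<s\leq1$. $(i)$ If $xR_0y$ and $xR_sy$, then $xR_ry$. $(ii)$ If $xP_0y$ and $xR_sy$, then $xP_ry$.
\end{lemma}

\begin{proof}
If $(i)$ fails, there is a tie on each side of $r$ and none at $r$, which is impossible. Suppose $(ii)$ fails, so that $xI_ry$. Then $r$ is the only tie, and $xP_sy$. Raise the payment in $x$ slightly. The new bundle is better than $y$ at $0$ and at $s$, and worse at $r$. This contradicts $(i)$.
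\end{proof}

\begin{theorem}\label{thm:main}\rm
Let $m\geq2$, and let $\D$ be an $m$-dimensional domain with thin ties. The following are equivalent.
\begin{itemize}
\item[$(a)$] $\D$ is single-crossing.
\item[$(b)$] On every cell, every locally strategy-proof mechanism is strategy-proof.
\item[$(c)$] Every cell is connected.
\item[$(d)$] $\D$ is linear.
\end{itemize}
The implications $(d)\Rightarrow(a)\Rightarrow(b)\Rightarrow(c)$ hold for every domain and every $m\geq1$.
\end{theorem}

\begin{proof}
$(d)\Rightarrow(a)$. Utility differences are affine along a line segment in $\Theta$, so the segment is a slice.

$(a)\Rightarrow(b)$. Let $F$ be locally strategy-proof on a cell, and join two members of the cell by a slice. By Lemma \ref{lem:slice}$(i)$ the slice stays in the cell. By Cousin's lemma, $[0,1]$ splits into finitely many closed intervals, each lying in the neighborhood that local strategy-proofness assigns to one of its points. List these points and the endpoints as $0=s_0<\cdots<s_n=1$, and put $z_k=F(R_{s_k})$. Then $z_kR_{s_k}z_{k+1}$ and $z_{k+1}R_{s_{k+1}}z_k$. Lemma \ref{lem:slice}$(ii)$ excludes $z_{k+1}P_0z_k$. Hence $z_0R_0z_n$ by transitivity.

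$(b)\Rightarrow(c)$. Suppose a cell splits into two nonempty relatively open parts. Give $x$ to one part and $y$ to the other, where $x$ dominates $y$. This mechanism is locally strategy-proof but not strategy-proof.

$(c)\Rightarrow(d)$. See Appendix 2.
\end{proof}

The last implication is the substance of the theorem, and we describe its logic. Take $m+1$ nearby types whose utility levels can be varied independently. They have a Condorcet cycle. A Helly-type argument then shows that the types who respect their unanimous comparisons fill an open set. Since ties are thin, the $m+1$ utility levels must identify the bundle. Thus any $m+1$ nearby utility functions are either a coordinate system on all of $\Zo$ or nowhere independent. This all-or-nothing property makes the intermediate types separable in every pair of these coordinates. With $m+1\geq3$ coordinates, separability gives additivity. With one good there are only two coordinates, and separability says nothing.

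Example \ref{ex:min} shows that thin ties cannot be dropped from $(c)\Rightarrow(d)$.

\subsection{Revenue Equivalence}

On a linear domain we identify $R$ with $\theta(R)$. Given a mechanism $F$, put
\[
U_F(\theta)=\theta\cdot a(F(\theta))-c(F(\theta)).
\]
Strategy-proofness says that $U_F(\theta')\geq U_F(\theta)+(\theta'-\theta)\cdot a(F(\theta))$ for all $\theta,\theta'$. As in Rochet (1987), this means that $U_F$ is convex and $a(F(\theta))$ is a subgradient at $\theta$. Theorem \ref{thm:main} makes this description available on all the domains it covers. Revenue equivalence needs one more step, because $a$ may depend on the payment.

\begin{cor}\label{cor:re}\rm
Let $\D$ be linear. In particular, $\D$ may be any $m$-dimensional single-crossing domain with thin ties, where $m\geq2$. If two strategy-proof mechanisms $F,G:\D\to\Z$ have the same allocation rule and agree at one type, then $F=G$.
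\end{cor}

\begin{proof}
Let $\Delta(\theta)=a(F(\theta))-a(G(\theta))$. The bundles $F(\theta)$ and $G(\theta)$ differ only in the payment, so all types rank them alike. The utility difference between them is therefore an affine function of the type that does not change sign on $\Theta$. Its gradient is $\Delta(\theta)$ and its value at $\theta$ is $U_F(\theta)-U_G(\theta)$. So if $\Theta$ contains the ball of radius $\rho$ around $\theta$, then
\[
\rho\,\|\Delta(\theta)\|\leq|U_F(\theta)-U_G(\theta)|.
\]
Let $F(\theta_0)=G(\theta_0)$, and take a segment $\theta_s=\theta_0+se$, $s\in[0,1]$, in $\Theta$. One $\rho>0$ serves for the whole segment. The function $h(s)=U_F(\theta_s)-U_G(\theta_s)$ is Lipschitz, $h(0)=0$, and almost everywhere
\[
|h'(s)|=|e\cdot\Delta(\theta_s)|\leq\rho^{-1}\|e\|\,|h(s)|.
\]
By Gronwall's inequality, $h=0$. Hence every type is indifferent between its two bundles, and the payments are equal.
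\end{proof}

With several buyers, the corollary applies to each buyer at each profile of the others' reports.

\subsection{The Case of One Good}

\begin{prop}\label{prop:one}\rm
Let $m=1$. There is a rich single-crossing domain $\{R_\theta\mid\theta>0\}$, and there are strategy-proof mechanisms $F_k$, $k\in[0,\frac14]$, with the following properties. They have a common allocation rule. Each gives $(0,0)$ to all types $\theta\leq1$, and so is individually rational. The types $\theta\geq2$ pay $\frac32+k$ under $F_k$. In particular, this domain has thin ties and satisfies $(a)$, $(b)$ and $(c)$, but it is not linear.
\end{prop}

\begin{proof}
For $t\in\Re$ and $q\in[0,1]$, let $M(\theta,t,q)=\theta$ if $\theta\leq1$, and
\[
M(\theta,t,q)=\theta+\min\Big\{\frac{\theta-1}{2},\ \frac{2\,(t-q-q^2/2)_+}{\theta-1}\Big\}\qquad\text{if }\theta>1 .
\]
This function is continuous, lies between $\theta$ and $\frac32\theta$, and is Lipschitz in $t$ for each fixed $\theta$. It is strictly increasing in $\theta$: where the second term attains the minimum, the derivative in $\theta$ is at least $\frac12$.

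For each $\theta$, the equation $dt/dq=M(\theta,t,q)$ has a unique solution on $[0,1]$ through each point. By uniqueness, the solution depends continuously on the point and on $\theta$. Let $R_\theta$ have these solutions as indifference curves, with lower payments preferred. Then $R_\theta$ is CM. If $\theta<\theta'$, a curve of $\theta'$ has the larger $dt/dq$ wherever it meets a curve of $\theta$, so they meet at most once. Given $(t',q')$ and $q''>q'$, the payment at $q''$ on the curve through $(t',q')$ runs continuously over $]t',\infty[$ as $\theta$ varies. Hence the domain is rich single-crossing.

Consider the tariff $T_k(q)=q+(\frac12+k)q^2$. Since $k\leq\frac14$,
\[
T_k'(q)=1+q+2kq=M(1+q,T_k(q),q).
\]
So the tariff rises more slowly than the indifference curves of $R_\theta$ where $q<\theta-1$, and faster where $q>\theta-1$. The best point on the tariff for $R_\theta$ is therefore at $q(\theta)=\min\{1,(\theta-1)_+\}$, whatever $k$ is. The mechanisms $F_k(\theta)=(T_k(q(\theta)),q(\theta))$ have the stated properties. By Corollary \ref{cor:re}, the domain is not linear.
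\end{proof}

\subsection{Extension to Any Number of Parameters}

We call a $d$-dimensional domain {\bf analytic} if it is indexed homeomorphically by an open set $T\subseteq\Re^d$, and is represented on $\Zo$ by a real-analytic function $u:T\times\Zo\to\Re$ with $\partial u/\partial t<0$. The vector of marginal rates of substitution of type $p\in T$ at $x$ is
\[
M(p,x)=-\frac{\nabla_q u(p,x)}{\partial u(p,x)/\partial t}\in\Re^m .
\]

\begin{theorem}\label{thm:analytic}\rm
Let $\D$ be a $d$-dimensional analytic domain whose cells are connected; for example, let it be single-crossing. Suppose that
\begin{itemize}
\item[$(i)$] there is no $x\in\Zo$ at which $M(\cdot,x)$ is constant, and
\item[$(ii)$] for some $x^*\in\Zo$, the set $M(T,x^*)$ is not contained in a straight line.
\end{itemize}
Then there are analytic functions $a:\Zo\to\Re^d$ and $c:\Zo\to\Re$ such that every preference in $\D$ is represented on $\Zo$ by $\theta\cdot a-c$ for some $\theta\in\Re^d$.
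\end{theorem}

\begin{proof}
See Appendix 2.
\end{proof}

Here $d$ may be smaller or larger than $m$, and ties need not be thin. Condition $(ii)$ fails when $m=1$, and also when all types combine the goods into the same composite good.

\section{Concluding Remarks}\label{sec:con}

With one good, ordinal single-crossing is strictly more general than the linear model, so much so that the allocation rule and one payment need not determine the other payments. With $m\geq2$ goods, $m$ parameters and thin ties, the extra generality disappears. In this setting, a theory of screening that goes beyond linear utility must give up single-crossing paths between some pairs of types, and must accept that local incentive constraints are insufficient on some cell.

We have not settled the case of more parameters than goods without analyticity. We also do not know whether it is enough, in Theorem \ref{thm:main}, to require connectedness only for cells that come from a bounded number of menus.

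\appendix
\section{Appendix 1}

This appendix collects the topological facts. All bundles in it are interior.

\begin{lemma}\label{lem:basic}\rm
Let $R$ and $R'$ be CM.
\begin{itemize}
\item[$(i)$] If $R\neq R'$, there are $x,y$ with $xPy$ and $yP'x$.
\item[$(ii)$] A continuous function on a product of open intervals that is strictly monotone in each coordinate has connected level sets.
\item[$(iii)$] If $u_{R'}$ is locally constant on each indifference set of $R$, then $R'=R$.
\item[$(iv)$] If a continuous $V:\Zo\to\Re$ represents $R$ near every point, then $V=\phi\circ u_R$ for a continuous and strictly increasing $\phi:\Re\to\Re$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(i)$, take a bundle at which $u_R\neq u_{R'}$, and a point of the diagonal whose parameter lies between the two values. For $(ii)$, rescale the coordinates so that the function is increasing on $\Re^n$. Each line parallel to $(1,\ldots,1)$ meets a nonempty level set exactly once, at a point that varies continuously with the line. So the level set is homeomorphic to $\Re^{n-1}$. In $(iii)$ and $(iv)$, the function is constant on the indifference sets of $R$ by $(ii)$. It remains to look at its values on the diagonal.
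\end{proof}

For the rest of the appendix, \emph{all cells of $\D$ are connected}. A {\bf block} is a compact subset of $\D$ that is an intersection of any number of sets $\{R\mid xRy\}$. We use reduced \v Cech cohomology $\check H^*$ with integer coefficients. On compact spaces it has the Mayer--Vietoris sequence, and it turns nested intersections into direct limits (Eilenberg and Steenrod, 1952).

\begin{lemma}\label{lem:block}\rm
Every type has arbitrarily small neighborhoods that are blocks. Every nonempty block $K$ is connected, and $\check H^n(K)=0$ for all $n$.
\end{lemma}

\begin{proof}
Let $N$ be an open neighborhood of $R$ with compact closure. For each $R'\in\partial N$ choose $x,y$ with $xPy$ and $yP'x$. Finitely many of these pairs define a cell that misses $\partial N$ and has $R$ in its interior. The cell is connected, so it lies in $N$. It is closed, so it is a block.

Suppose a block $K$ is the union of disjoint nonempty closed sets $K_1$ and $K_2$. Choose an open $N\supseteq K_1$ whose closure is compact and misses $K_2$. Finitely many of the comparisons defining $K$ exclude $\partial N$. They define a disconnected cell, which is a contradiction. This settles $n=0$.

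Let $n\geq1$, and assume the claim in degree $n-1$ for all nonempty blocks. Suppose $0\neq\alpha\in\check H^n(K)$. By the limit property and Zorn's lemma, there is a minimal block $K'\subseteq K$ on which $\alpha$ is nonzero. It has at least two members. By Lemma \ref{lem:basic}$(i)$, it is the union of two proper sub-blocks $K^+=\{R\in K'\mid xRy\}$ and $K^-=\{R\in K'\mid yRx\}$. They intersect, because $K'$ is connected. Hence $\check H^{n-1}(K^+\cap K^-)=0$, and $\check H^n(K')$ injects into $\check H^n(K^+)\oplus\check H^n(K^-)$. But $\alpha$ vanishes on both by minimality. This is a contradiction.
\end{proof}

Let $R_0,\ldots,R_k$ lie in a block $K$. Their {\bf hull} $[R_0,\ldots,R_k]$ is the set of $R\in\D$ such that $xRy$ whenever $xR_iy$ for all $i$. It is a block contained in $K$. Its members are indifferent whenever all the $R_i$ are. Since it is connected, we have:
\begin{equation}\label{eq:ivt}
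\text{if $xR_0y$ and $yR_1x$, then some member of $[R_0,R_1]$ ties $x$ and $y$.}
\end{equation}

In the remaining lemmas, \emph{$\D$ is also $m$-dimensional with thin ties, $m\geq2$, and $K$ is a block with nonempty interior}. For $R_0,\ldots,R_m\in K$ write $u_i=u_{R_i}$ and $U=(u_0,\ldots,u_m):\Zo\to\Re^{m+1}$. We call the tuple a {\bf frame} if $U$ is injective. By invariance of domain, $U$ is then a homeomorphism onto an open set, and we use it as a coordinate system. A {\bf box} of the frame is a product of open intervals contained in $U(\Zo)$.

We use the following facts about separable metric spaces (Hurewicz and Wallman, 1941). A countable union of closed zero dimensional sets is zero dimensional. A union of $m+1$ zero dimensional sets has dimension at most $m$. An $n$-cube has dimension $n$. A compact pair with $\check H^m(X,A)\neq0$ has $\dim X\geq m$. An $m$-dimensional subset of an $m$-manifold has nonempty interior.

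\begin{lemma}\label{lem:frame}\rm
If $R_0,\ldots,R_m\in K$ and $U(\Zo)$ has nonempty interior, then the tuple is a frame and its hull has nonempty interior. Moreover, $K$ contains a frame.
\end{lemma}

\begin{proof}
Read indices modulo $m+1$, and let $r(i)\in\{0,\ldots,m\}$ be the residue of $i$. For an interior point $b$ of $U(\Zo)$ and small $\delta>0$, there are bundles $x_0,\ldots,x_m$ with
\[
u_i(x_j)=b_i+\delta\,r(i-j).
\]
Then $x_jP_ix_{j+1}$ whenever $i\neq j$. Choose $y_j$ dominating $x_{j+1}$, and so close to it that $x_jP_iy_j$ for $i\neq j$. Let $X$ be the hull, and let $X_j=\{R\in X\mid x_jRy_j\}$. The type $R_i$ belongs to every $X_j$ with $j\neq i$. No type belongs to all the $X_j$, since it would have a strict cycle.

So the nerve of the cover of $A=\bigcup_jX_j$ by the $X_j$ is the boundary of an $m$-simplex. All nonempty intersections are blocks, and hence acyclic. By the nerve theorem, which here is a repeated use of Mayer--Vietoris, $\check H^{m-1}(A)\neq0$. As $X$ is acyclic, $\check H^m(X,A)\neq0$. Thus $X$ has nonempty interior. If $U(x)=U(y)$, all of $X$ ties $x$ and $y$, and so $x=y$.

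For existence, let $(R^n)$ be dense in the interior of $K$. Sets of ties are closed and thin, so $x\mapsto(u_{R^n}(x))_n$ is injective. It maps a compact $(m+1)$-cube of bundles homeomorphically onto a set $Q\subseteq\Re^{\mathbb N}$. Suppose there is no frame. By the first part, the projection $Q_J$ on any set $J$ of $m+1$ coordinates is compact and nowhere dense. By Baire's theorem there is $b\in\Re^{\mathbb N}$ with $b_J\notin Q_J+\mathbb Q^J$ for all such $J$. Then every point of $Q-b$ has at most $m$ rational coordinates.

The points with exactly $k$ rational coordinates form a zero dimensional set. Indeed, fixing the positions and values of those coordinates splits this set into countably many relatively closed zero dimensional pieces. Hence $\dim Q\leq m$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:dich}\rm
Fix a frame in $K$, an index $j$, and a type $C\in K$. If $C$ ties two distinct bundles that differ only in coordinate $j$, then $u_C$ is independent of coordinate $j$ on every box.
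\end{lemma}

\begin{proof}
Replace $R_j$ by $C$. The new tuple is not a frame, so by Lemma \ref{lem:frame} its image has empty interior. Suppose that $u_C$ takes two different values on a segment of a box parallel to axis $j$. On all nearby parallel segments it then covers a common open interval. So the image has nonempty interior, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:strict}\rm
Let $R_i,R_j$ be distinct members of a frame, and let $B\in[R_i,R_j]$ differ from both. Replacing either of them by $B$ gives a frame. If $xR_iy$ and $xR_jy$, with at least one comparison strict, then $u_B(x)>u_B(y)$.
\end{lemma}

\begin{proof}
The function $u_B$ depends only on $(u_i,u_j)$. Suppose that replacing $R_i$ by $B$ does not give a frame. By Lemma \ref{lem:dich}, $u_B$ depends only on $u_j$ on each box. Then $B=R_j$ by Lemma \ref{lem:basic}$(iii)$, which is excluded. The case of $R_j$ is symmetric.

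Now let $xP_iy$ and $xR_jy$. Obtain $y'$ from $y$ by slightly raising coordinate $i$ alone. Then $u_B(x)\geq u_B(y')\geq u_B(y)$. The last inequality is strict because the new tuple is a frame.
\end{proof}

\section{Appendix 2}

We use two published results.

\medskip\noindent{\bf Additive representation} (Debreu, 1960; Gorman, 1968). Consider a continuous preference on a product of $n\geq3$ open intervals, strictly increasing in each coordinate. Suppose that the order it induces on each pair of coordinates does not depend on the values of the others. Then it is represented by a sum $\sum_i\phi_i(w_i)$ of continuous, strictly increasing functions. For every $n\geq2$, if two such sums represent the same order, their terms differ by a common positive factor and additive constants.

\medskip\noindent{\bf Local collineations} (see Shiffman, 1995). A homeomorphism between open convex subsets of the plane that maps segments onto segments is the restriction of a projective map.

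\bigskip\noindent{\bf Proof of $(c)\Rightarrow(d)$ in Theorem \ref{thm:main}:} Fix a block with nonempty interior and a frame $R_0,\ldots,R_m$ in it. For $C$ in the hull of the frame, $u_C$ is weakly increasing in the coordinates $u_0,\ldots,u_m$. Call such a $C$ \emph{positive} if $u_C$ is strictly increasing in each coordinate on every box. By Lemma \ref{lem:dich}, it is enough that $u_C$ depends on each coordinate on one box.

For each $j$, fix two points of one box that differ only in coordinate $j$. Any member of the hull that ties none of these $m+1$ pairs is positive. The hull has nonempty interior and ties are thin. Hence the positive types contain a nonempty open set.

In Steps 1 and 2 we fix a box $W$ and identify its points with bundles.

\step{Step 1: Positive types are additive on $W$.} Let $C$ be positive and $i\neq j$. We claim the following.
\begin{quote}
$(*)$ Suppose that $B\in[R_i,R_j]$ and $C$ both tie two distinct points of $W$ that differ only in coordinates $i,j$. Then $B$ and $C$ agree on all pairs in $W$ that differ only in coordinates $i,j$.
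\end{quote}
Since $C$ is positive, $R_i$ and $R_j$ rank the tied points strictly and oppositely. So $B\neq R_i,R_j$. By Lemma \ref{lem:strict}, $u_B$ is strictly increasing in $u_i$ and $u_j$, and replacing $R_j$ by $B$ gives a frame. In that frame the tied points differ only in coordinate $i$. By Lemma \ref{lem:dich}, $u_C$ is locally constant on each set on which $u_B$ and the $u_k$, $k\neq i,j$, are fixed.

Within $W$ these sets are connected, by Lemma \ref{lem:basic}$(ii)$. So on each rectangle of $W$ in the directions $i,j$, indifference for $B$ implies indifference for $C$. Every point of the rectangle is $B$-indifferent to a point of an increasing curve that runs from one corner to the opposite one, and both types rank that curve alike. This proves $(*)$.

The type $C$ ties some pair of distinct points that differ only in $i,j$, and (\ref{eq:ivt}) supplies a $B$ that ties it too. As $u_B$ depends only on $(u_i,u_j)$, the order that $C$ induces on these coordinates does not depend on the others. Since $m+1\geq3$, $C$ has an additive representation on $W$.

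\step{Step 2: The additive terms are common to all positive types.} Let positive types $C$ and $C'$ have representations $\sum_i\phi_i$ and $\sum_i\psi_i$ on $W$. We show that $\psi_0$ is a positive affine transform of $\phi_0$. The other indices are symmetric.

Step 1 gives $B\in[R_0,R_1]$ and $B'\in[R_0,R_2]$, represented on $W$ by $\phi_0+\phi_1$ and $\psi_0+\psi_2$. For $k=2,\ldots,m$ choose $x^k,y^k\in W$ that differ only in coordinates $0$ and $k$, with $x^k_0>y^k_0$ and $x^k_k<y^k_k$. For $k=2$ choose a pair tied by $B'$.

We construct types $E_k\in[R_0,\ldots,R_k]$ that are strictly increasing in coordinates $0,\ldots,k$, starting from $E_1=B$. Suppose $E_{k-1}$ is given. It strictly prefers $x^k$, while $R_k$ strictly prefers $y^k$. By (\ref{eq:ivt}), some $E_k\in[E_{k-1},R_k]$ ties them, and $E_k$ differs from $E_{k-1}$ and $R_k$. By Lemma \ref{lem:dich}, replacing $R_0$ by $E_{k-1}$ gives a frame. So Lemma \ref{lem:strict} applies to $E_k$. It shows that $E_k$ is strictly increasing in coordinates $0,\ldots,k$, and that it agrees with $E_{k-1}$ on pairs with the same coordinate $k$.

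The type $E_m$ is positive, and so has a representation $\sum_i\chi_i$ on $W$. It agrees with $B$ on pairs that differ only in coordinates $0,1$. It ties $x^2$ and $y^2$, so by $(*)$ it agrees with $B'$ on pairs that differ only in coordinates $0,2$. Thus $\chi_0+\chi_1$ represents the same order as $\phi_0+\phi_1$, and $\chi_0+\chi_2$ the same order as $\psi_0+\psi_2$. By uniqueness, $\chi_0$ is a positive affine transform of both $\phi_0$ and $\psi_0$.

\step{Step 3: Extension to all interior bundles.} Fix one positive type. On each box, its additive terms define a map $(\phi_0\circ u_0,\ldots,\phi_m\circ u_m)$ into $\Re^{m+1}$. Near a common point of two boxes, the two maps differ by a unique transformation $s\mapsto\alpha s+\beta$, with $\alpha>0$ a scalar. Since $\Zo$ is simply connected, continuation along paths gives a continuous $v:\Zo\to\Re^{m+1}$ that agrees locally with each of these maps up to such a transformation.

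By Step 2, each positive type is represented near each point by $\eta\cdot v$, for a positive vector $\eta$ that is unique up to scale. The direction of $\eta$ is locally constant on $\Zo$, and hence constant. By Lemma \ref{lem:basic}$(iv)$, $\eta\cdot v$ represents that type on $\Zo$. For the same reason $v_i$ represents $R_i$. So $v$ is a homeomorphism onto an open set.

\step{Step 4: Extension to all types.} Let $L$ be the set of $R\in\D$ that are represented on $\Zo$ by $\eta(R)\cdot v$ for a unit vector $\eta(R)$. This vector is unique because $v$ is open.

Let $R^n\in L$, $R^n\to R$ and $\eta(R^n)\to\eta$. Then $xPy$ implies $\eta\cdot v(x)\geq\eta\cdot v(y)$. The inequality is strict, since it also holds for all bundles near $x$ and $v$ is open. Conversely, let $\eta\cdot v(x)>\eta\cdot v(y)$. The same holds with $y$ replaced by a nearby $y'$ that dominates it, and so $xRy'Py$. Thus $\eta\cdot v$ represents $R$. By compactness of the sphere, $L$ is closed and $\eta(\cdot)$ is continuous. It is also injective.

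The interior $O$ of $L$ is nonempty by Step 3. We show that $O$ is closed. Since $\D$ is a cell, and hence connected, it will follow that $L=\D$.

Let $R$ be in the closure of $O$, so that $R\in L$. Let $K$ be a block that is a neighborhood of $R$. By invariance of domain, $H=\eta(O\cap\operatorname{int}K)$ is a nonempty open subset of the unit sphere of $\Re^{m+1}$. Call $e\neq0$ \emph{good} if it is orthogonal to some member of $H$. The good vectors form an open set.

If $e$ is good, $H$ contains $m$ independent vectors orthogonal to $e$, and one vector that is not. The corresponding types form a frame in $K$. Changing only its last coordinate moves $v$ in the direction $e$. Lemma \ref{lem:dich} therefore gives:
\begin{quote}
$(**)$ If $C\in K$ ties $x$ and $y$, and $v(y)-v(x)$ is good, then $u_C\circ v^{-1}$ is everywhere locally constant in that direction.
\end{quote}

As $m+1\geq3$, some nonzero vector is orthogonal both to $\eta(R)$ and to a member of $H$. So the hyperplane $\eta(R)^\perp$ has a basis $e_1,\ldots,e_m$ of good vectors. Fix $x$ and an open ball around $v(x)$ in $v(\Zo)$. Scale the $e_k$ so that the points $v(x)+e_k$ lie in the ball.

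Let $\epsilon>0$ be small. The type $R$ ranks $x$ strictly between the two bundles $v^{-1}(v(x)+e_k\pm\epsilon\eta(R))$, and so does every $C$ near $R$. Such a $C$ ties $x$ with $v^{-1}(v(x)+e'_k)$ for some $e_k'$ within $\epsilon$ of $e_k$. The vectors $e'_1,\ldots,e'_m$ are good and independent. Let $\eta'$ be a unit vector orthogonal to them. By $(**)$, $u_C$ is locally a function of $\eta'\cdot v$.

Through any bundle there is a short curve along which $u_C$ is strictly increasing. On that curve $\eta'\cdot v$ is injective, and hence strictly monotone. So $u_C$ is locally a strictly monotone function of $\eta'\cdot v$. The direction of monotonicity is locally constant, and hence constant on $\Zo$. By Lemma \ref{lem:basic}$(iv)$, one of $\pm\eta'\cdot v$ represents $C$. Hence $R\in O$.

\step{Step 5: Convexity and boundary bundles.} Fix $x$ dominating $y$. Then $\eta(R)\cdot(v(x)-v(y))>0$ for all $R$. Make a linear change of coordinates so that $v(x)-v(y)=(0,\ldots,0,1)$. Write $v=(a,-c)$, and rescale each coefficient vector to the form $(\theta(R),1)$. The map $R\mapsto\theta(R)$ is continuous and injective, so it is a homeomorphism onto an open set $\Theta\subseteq\Re^m$.

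The differences $v(x')-v(y')$ point in all directions. So every closed half-space of $\Re^m$ meets $\Theta$ in a cell, and hence so does every line. Cells are connected, and therefore $\Theta$ is convex.

Finally, each original coordinate of $v$ has the form $\phi_i\circ u_i$ with $\phi_i$ continuous on $\Re$. So $a$ and $c$ extend continuously to $\Z$. For each $R$, Lemma \ref{lem:basic}$(iv)$ gives an identity $\theta(R)\cdot a-c=\phi\circ u_R$ on $\Zo$, which extends to $\Z$ by continuity. Thus $\D$ is linear. \hfill$\blacksquare$

\bigskip\noindent{\bf Proof of Theorem \ref{thm:analytic}:} We identify $\D$ with $T$, which is connected. From Appendix 1 we use only Lemmas \ref{lem:basic} and \ref{lem:block} and the notion of hull. For each type define the one-form
\[
\omega_p=M(p,x)\cdot dq-dt
\]
on $\Zo$. It is a positive multiple of the differential of $u(p,\cdot)$. If $\omega_p=\omega_{p'}$ on a nonempty open set, they are equal everywhere by analyticity, and $p=p'$ by Lemma \ref{lem:basic}$(iii)$.

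Let $p,p'$ lie in a block and let $p''\in[p,p']$. If $\omega_p$ and $\omega_{p'}$ are positive on a direction at $x$, both types gain from small moves in that direction. So $\omega_{p''}$ is nonnegative on it. Adding a small reduction in payment extends this to directions on which they are only nonnegative. By Farkas' lemma, $\omega_{p''}(x)$ is a nonnegative combination of $\omega_p(x)$ and $\omega_{p'}(x)$. The coefficients of $dt$ show that the combination is convex. Since the hull is connected,
\begin{equation}\label{eq:seg}
M([p,p'],x)\text{ is the line segment from }M(p,x)\text{ to }M(p',x).
\end{equation}

\step{Step 1: A chart on types.} Take a block $K$ with nonempty interior. The set $M(K,x^*)$ is convex by (\ref{eq:seg}). By $(ii)$ and analyticity, it is not contained in a line. So there is a linear map $\pi:\Re^m\to\Re^2$ such that $\pi M(K,x^*)$ has nonempty interior. By Sard's theorem, $\pi M(\cdot,x^*)$ has rank two somewhere, and hence on a dense open set.

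The functions $\xi\cdot M(\cdot,x)$, with $(\xi,x)\in\Re^m\times\Zo$, separate types. Consider the open set on which the span of their differentials has maximal dimension $r$. Near a point of this set, all the functions are constant on the fibers of $r$ of them. Hence $r=d$. Fix a point $p^*$ of this set at which $\pi M(\cdot,x^*)$ has rank two.

Choose $f_k=\xi_k\cdot M(\cdot,x_k)$, $k=1,\ldots,d$, with two properties at $p^*$. First, $df_1,\ldots,df_d$ are independent. Second, any $d-2$ of them, together with the differentials of the two components of $\pi M(\cdot,x^*)$, are independent. Each requirement asks that a nonzero analytic function of $(\xi_k,x_k)_k$ does not vanish, so all can be met at once.

Use the $f_k$ as coordinates, translated so that $p^*=0$. Take a block neighborhood of $p^*$ inside the chart, a small open coordinate cube $O$ around $p^*$ inside that block, and a small ball $W$ around $x^*$. A \emph{square} is a subset of $O$ on which two coordinates vary and the others are fixed. If $O$ and $W$ are small enough, $\pi M(\cdot,x)$ maps every square diffeomorphically onto an open set, for every $x\in W$. By (\ref{eq:seg}), each $f_k$ takes values on $[p,p']$ between $f_k(p)$ and $f_k(p')$. So every square, and every coordinate line of $O$, contains the hull of any two of its points.

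\step{Step 2: Each square is linear on $W$.} Fix a square $S$. For $x\in W$, the set $M(S,x)$ is convex by (\ref{eq:seg}), and $\pi$ maps it injectively onto an open set. So it is a relatively open convex subset of a plane. The map $M(p,x^*)\mapsto M(p,x)$, $p\in S$, takes segments onto segments by (\ref{eq:seg}). Hence it is projective.

Choose $p_0,p_1,p_2\in S$ with the $M(p_i,x^*)$ not collinear. Let $\eta(p)$ be the barycentric coordinates of $M(p,x^*)$ with respect to these three points. Projectivity gives positive numbers $\lambda_i(x)$ such that, with $\sigma_i=\lambda_i\omega_{p_i}$,
\[
\sum_i\eta_i(p)\,\sigma_i\ \text{ is a positive multiple of }\omega_p\qquad\text{for all }p\in S .
\]
We may take $\lambda(x)$ to be the barycentric coordinates of $M(\bar p,x)$ with respect to the $M(p_i,x)$, where $\eta(\bar p)=(\frac13,\frac13,\frac13)$. Then the $\sigma_i$ are analytic, and they are pointwise independent.

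A multiple $\sigma$ of an exact form satisfies $\sigma\wedge d\sigma=0$. This holds for $\sum_i\eta_i\sigma_i$ for an open cone of vectors $\eta$. Therefore
\[
\sigma_i\wedge d\sigma_j+\sigma_j\wedge d\sigma_i=0\qquad\text{for all }i,j .
\]
The case $i=j$ gives $d\sigma_i=\alpha_i\wedge\sigma_i$ for some $\alpha_i$. The case $i\neq j$ then gives $\alpha_i-\alpha_j\in\operatorname{span}(\sigma_i,\sigma_j)$.

At a point, complete $\sigma_0,\sigma_1,\sigma_2$ to a basis $(\sigma_k)$ of covectors. For each $k$, the coefficient of $\sigma_k$ in $\alpha_i$ is the same for all $i\in\{0,1,2\}\setminus\{k\}$. These coefficients define a covector $\alpha$ with $d\sigma_i=\alpha\wedge\sigma_i$ for $i=0,1,2$. It is the unique solution of these equations, and hence analytic. Differentiating gives $d\alpha\wedge\sigma_i=0$ for three independent forms, so $d\alpha=0$. Write $\alpha=-dh$ on $W$. The forms $e^h\sigma_i$ are closed.

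After multiplying by a constant, we obtain closed forms $\sigma^S_p$ on $W$, for $p\in S$, with the following properties. Each $\sigma_p^S$ is a positive multiple of $\omega_p$, it equals $\omega_p$ at $x^*$, and it is an injective affine function of $M(p,x^*)$.

\step{Step 3: The cube is linear on $W$.} On a coordinate line of $O$, take $p''$ strictly between $p$ and $p'$. The map $M(\cdot,x)$ sends this line injectively onto a convex curve, which must be straight. So $\omega_{p''}=A\omega_p+B\omega_{p'}$, with $A$ and $B$ positive and analytic.

Let $S$ be a square containing the line, and write $\sigma^S_{p''}=g\omega_{p''}$. By Step 2, $gA\omega_p$ and $gB\omega_{p'}$ are constant multiples of $\sigma_p^S$ and $\sigma_{p'}^S$. They are therefore closed:
\[
d\log g\wedge A\omega_p=-d(A\omega_p),\qquad d\log g\wedge B\omega_{p'}=-d(B\omega_{p'}).
\]
Since $\omega_p$ and $\omega_{p'}$ are pointwise independent, these equations determine $d\log g$. So $\sigma_p^S$ is the same for all squares containing the line. Any two squares through $p$ are linked by a chain of squares in which successive ones share a line through $p$. We may thus write $\sigma_p$. Translating the three types together, the same equations show that $\sigma_p(x)$ is continuous in $p$.

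Each coordinate axis is mapped by $p\mapsto\sigma_p$ into a line through $\sigma_{p^*}$. Let $\mathcal A$ be the affine span of these $d$ lines. We show that $\sigma_p\in\mathcal A$ by induction on the number of nonzero coordinates of $p$. Suppose that coordinates $i$ and $j$ are nonzero. Setting one or both of them to zero gives three points of the square through $p$ in these directions. Their images lie in $\mathcal A$ by induction. The images are not collinear, since otherwise two crossing coordinate lines would have overlapping images, contrary to injectivity. The image of the square is planar, so $\sigma_p\in\mathcal A$.

The map $p\mapsto\sigma_p$ from $O$ to $\mathcal A$ is continuous and injective. So $\dim\mathcal A=d$ and the image is open. Reusing notation, choose $p_0,\ldots,p_d\in O$ whose forms are an affine basis of $\mathcal A$, and write
\[
\sigma_p=\sum_{i=0}^d\eta_i(p)\,\sigma_{p_i},\qquad\sum_i\eta_i(p)=1 .
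\]
The positive multiples of the $\eta(p)$ form an open cone. The $\sigma_{p_i}$ are linearly independent over $\Re$, because they are affinely independent and all have $dt$-coefficient $-1$ at $x^*$.

\step{Step 4: Extension to all interior bundles.} We use the following observation twice.
\begin{quote}
$(\dagger)$ Let the covectors $\gamma_0,\ldots,\gamma_d$ span at least two dimensions. Suppose that, for each $\eta$ in an open set $H\subseteq\Re^{d+1}$, the sum $\sum_i\eta_i\gamma_i$ is a possibly zero multiple of a covector with $dt$-coefficient $-1$. Then its $dt$-coefficient is nonzero for all $\eta\in H$.
\end{quote}
Indeed, that coefficient is a linear function $\ell(\eta)$, and the sum vanishes on $H\cap\ker\ell$. If this set were nonempty, the sum would vanish on all of $\ker\ell$. The $\gamma_i$ would then span at most one dimension.

For $x\in\Zo$ consider the linear equations in $\lambda\in\Re^{d+1}$,
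\[
\Big(\sum_i\eta_i(p)\lambda_i\,\omega_{p_i}(x)\Big)\wedge\omega_p(x)=0\qquad\text{for all }p\in O .
\]
They have a nonzero solution when $x\in W$. All minors of order $d+1$ thus vanish on $W$, and hence on $\Zo$. So there is a nonzero solution at every $x$.

Given one, put $\gamma_i=\lambda_i\omega_{p_i}(x)$. Their span contains $\omega_p(x)$ for the nonempty open set of $p\in O$ with $\eta(p)\cdot\lambda\neq0$. By $(i)$ and analyticity, the span has dimension at least two. Applying $(\dagger)$ at $\eta(p_0)$ gives $\lambda_0\neq0$. So there is exactly one solution with $\lambda_0=1$, and it is analytic in $x$ by Cramer's rule. It defines analytic forms $\gamma_i$ on $\Zo$.

On $W$ we have $\sigma_{p_i}=g\gamma_i$ for a common positive function $g$. So the equations $d\gamma_i=\alpha\wedge\gamma_i$, $i=0,\ldots,d$, have the closed solution $\alpha=-d\log g$ on $W$. At every $x$, the linear map $\alpha\mapsto(\alpha\wedge\gamma_i)_i$ is injective. Solvability is therefore again the vanishing of minors. Hence there is a unique solution on $\Zo$, it is analytic, and it is closed. As $\Zo$ is convex, $\alpha=-dh$ and $e^h\gamma_i=dV_i$ for analytic functions $h,V_0,\ldots,V_d$ on $\Zo$. The $dV_i$ are linearly independent over $\Re$, and they span at least two dimensions at each bundle.

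\step{Step 5: Extension to all types.} For $p\in T$ consider the linear equations in $\eta\in\Re^{d+1}$,
\[
d(\eta\cdot V)\wedge\omega_p=0\qquad\text{on }\Zo .
\]
They have a nonzero solution for $p\in O$, and hence, by the argument with minors, for all $p\in T$. A nonzero solution determines $\omega_p$ on a nonempty open set, and so determines $p$.

For $p\in O$ the solutions form a single line. Otherwise some solution near $\eta(p)$ would be a multiple of $\eta(p')$ with $p'\neq p$. So the set $T'$ of types whose solutions form a single line is nonempty. By analyticity it is open and dense. On $T'$ the line depends continuously and injectively on $p$. By invariance of domain, these lines, without the origin, fill an open subset of $\Re^{d+1}$.

By $(\dagger)$, for $p\in T'$ and a nonzero solution $\eta$, the derivative $\partial(\eta\cdot V)/\partial t$ never vanishes. Choose $\eta$ of unit length so that it is negative. Then $d(\eta\cdot V)$ is a positive multiple of $\omega_p$, and $\eta\cdot V$ represents type $p$ by Lemma \ref{lem:basic}$(iv)$.

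For any other $p$, take a sequence in $T'$ that converges to $p$ and whose unit vectors converge to some $\eta$. This $\eta$ solves the equations for $p$. So $\eta\cdot V$ is constant on the indifference sets of $p$. As a limit, it is weakly increasing along the diagonal. It is analytic and not constant, so it is not constant on any open set. Hence it is strictly increasing along the diagonal, and it represents $p$.

Finally, fix $x$ dominating $y$. Every representing vector satisfies $\eta\cdot(V(x)-V(y))>0$. A linear change of coordinates and a rescaling, as in Step 5 of the previous proof, give the form $\theta\cdot a-c$. \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Archer, A. and R. Kleinberg (2014). Truthful germs are contagious: a local-to-global characterization of truthfulness. \emph{Games and Economic Behavior} 86.
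\item Carroll, G. (2012). When are local incentive constraints sufficient? \emph{Econometrica} 80.
\item Cerveau, D. (2002). Pinceaux lin\'eaires de feuilletages sur $\mathbb{CP}(3)$ et conjecture de Brunella. \emph{Publicacions Matem\`atiques} 46.
\item Debreu, G. (1960). Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences, 1959}. Stanford University Press.
\item Eilenberg, S. and N. Steenrod (1952). \emph{Foundations of Algebraic Topology}. Princeton University Press.
\item Figalli, A., Y.-H. Kim and R. J. McCann (2011). When is multidimensional screening a convex program? \emph{Journal of Economic Theory} 146.
\item Gilboa, I. and D. Schmeidler (2003). A derivation of expected utility maximization in the context of a game. \emph{Games and Economic Behavior} 44.
\item Gorman, W. M. (1968). The structure of utility functions. \emph{Review of Economic Studies} 35.
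\item Goswami, M. P. (2024). Optimal strategy-proof mechanisms on single-crossing domains. arXiv:2412.11113.
\item Grandmont, J.-M. (1978). Intermediate preferences and the majority rule. \emph{Econometrica} 46.
\item Greenberg, J. (1979). Consistent majority rules over compact sets of alternatives. \emph{Econometrica} 47.
\item Guesnerie, R. and J.-J. Laffont (1984). A complete solution to a class of principal-agent problems with an application to the control of a self-managed firm. \emph{Journal of Public Economics} 25.
\item Hurewicz, W. and H. Wallman (1941). \emph{Dimension Theory}. Princeton University Press.
\item Kartik, N. and A. Kleiner (2026). Convex choice. arXiv:2406.19063, version of October 2026.
\item Kartik, N., S. Lee and D. Rappoport (2024). Single-crossing differences in convex environments. \emph{Review of Economic Studies} 91.
\item Kazumura, T., D. Mishra and S. Serizawa (2020). Mechanism design without quasilinearity. \emph{Theoretical Economics} 15.
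\item Loeper, G. (2009). On the regularity of solutions of optimal transportation problems. \emph{Acta Mathematica} 202.
\item McAfee, R. P. and J. McMillan (1988). Multidimensional incentive compatibility and mechanism design. \emph{Journal of Economic Theory} 46.
\item Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \emph{Journal of Mathematical Economics} 16.
\item Saks, M. and L. Yu (2005). Weak monotonicity suffices for truthfulness on convex domains. \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}.
\item Sato, S. (2013). A sufficient condition for the equivalence of strategy-proofness and nonmanipulability by preferences adjacent to the sincere one. \emph{Journal of Economic Theory} 148.
\item Shiffman, B. (1995). Synthetic projective geometry and Poincar\'e's theorem on automorphisms of the ball. \emph{L'Enseignement Math\'ematique} 41.
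\item van de Vel, M. (1993). \emph{Theory of Convex Structures}. North-Holland.
\end{list}

\end{document}
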